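# The Price of Topological Compliance: Degree Persistence Is Hard to Invert, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree filtration assigns a persistence diagram (PD) to every graph. Ji, Roy and Garg recently proposed generating graphs with a prescribed degree PD, by rejection sampling or constraint programming. We ask when the problem itself can be solved efficiently. If the target has no finite bar, or no cycle, we characterize realizability and construct a realization in polynomial time. With a single finite bar the problem becomes universal: the realizations of such a target, up to isomorphism, can be put in bijection with the satisfying inputs of any Boolean circuit. Realizability is therefore NP-complete, counting is #P-hard, and deciding whether a graph is determined by its PD is coNP-hard. Approximation is hard as well. For every $\varepsilon>0$, it is NP-hard to find a graph within bottleneck distance $n^{1-\varepsilon}$ of the PD of a hidden $n$-vertex graph. The exponent is optimal, since error $n$ is trivial to achieve.

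## 1 Introduction

Persistence diagrams of the degree filtration are a standard descriptor in graph learning [2]. They are cheap to compute, and they record when components merge and cycles close. Ji, Roy and Garg [11] posed the inverse task of producing a graph whose diagram equals a given target. Their local sampler can reach every solution but may get stuck. Their constraint program is exact but has no polynomial running time guarantee.

**Is the difficulty in the methods or in the problem?** The impossibility theorem of [11] concerns algorithms that read the diagram one stage at a time. That paper also notes that constraint solving is NP-hard in general, which gives no lower bound for the programs that arise from diagrams. Its experiments single out the largest number $cc_{\max}$ of simultaneously living components as the main driver of cost, and it suggests bottleneck balls as a relaxation. We therefore ask: *how much topology, and how much accuracy, can an efficient generator be required to deliver?*

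**Table 1: Overview of the results.**

| Target and task | Answer | Statement |
|---|---|---|
| No finite bar ($cc_{\max}=1$), exact | One maximum flow | Theorem 3.1 |
| No cycle, exact | Explicit inequalities | Theorem 3.2 |
| One finite bar ($cc_{\max}=2$), exact | Universal, NP-complete | Theorem 4.1 |
| One finite bar, counting / uniqueness | #P-hard / coNP-hard | Corollary 4.2 |
| Any target, error $n^{1-\varepsilon}$ | NP-hard | Theorem 5.1 |

**Contributions.**

**(1) Tractable generation (Section 3).** We characterize the diagrams of graphs whose sublevel graphs are all connected, and the diagrams of forests. Both proofs are constructive.

**(2) One finite bar (Section 4).** We show that PD-equivalence classes with $cc_{\max}=2$ encode the solution set of any circuit. The threshold for tractability in $cc_{\max}$ is thus exactly between 1 and 2.

**(3) Approximate generation (Section 5).** We prove inapproximability with the optimal exponent. This result ignores diagonal points and allows outputs with any number of vertices, so it also applies to generators that use the diagram as a soft constraint.

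**Related Works.** Realizability is decidable in polynomial time for degree sequences [4] and for joint degree matrices [1, 3, 14]. The same holds for connected realizations of a joint degree matrix [1]. Our Theorem 3.1 adapts the balanced constructions of [1, 3, 14] to make every sublevel graph connected.

On the hard side, Erdős and Miklós [5] proved NP-completeness for second order degree sequences, starting from 3-Partition as we do in Section 5. Zhang and Tian [16] proved it for planar realizations of degree sequences. Wang [15] asked about the complexity of finding a disconnected realization of a degree sequence. Section 4 also splits vertices between two components, but it relies on edge counts that a degree sequence does not supply. Its tightness arguments are equality cases of the Gale–Ryser inequalities [7, 13].

Inverse problems in persistence are surveyed in [12]. Diagrams with diagonal points are used to reconstruct embedded graphs in [6], and failures of reconstruction are studied in [9]. There the filtration comes from an embedding, whereas here it depends on the unknown edges. We know of no earlier hardness theorem or realizability criterion for degree PDs.

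## 2 Background and Preliminaries

All graphs are finite and simple. We follow the conventions of [11].

**Definition 2.1.** The *sublevel graph* $G_k$ is induced by the vertices whose degree in $G$ is at most $k$. A vertex enters at its degree, and an edge enters at the larger degree of its ends. The diagram $\mathcal P(G)=(\mathcal P_0,\mathcal P_1)$ is formed as follows.

- Each vertex starts a component when it enters.
- An edge joining two components kills the one born later, with ties broken arbitrarily. The multiset $\mathcal P_0$ has one birth–death pair $(b,d)$ per vertex, where $d=b$ and $d=\infty$ are allowed.
- An edge entering at time $k$ inside one component adds $(k,\infty)$ to $\mathcal P_1$.

A *bar* is a point of $\mathcal P_0$ with $b<d$. The bars with $b\le k<d$ correspond to the components of $G_k$, and $b$ is the least degree in the component.

**Definition 2.2.** A *target* $D=(\mathcal P_0,\mathcal P_1)$ is a pair of multisets of points of the above forms, listed with repetitions. Here $n=|\mathcal P_0|\ge1$ and all finite coordinates lie in $\{0,\dots,n-1\}$. A graph $G$ *realizes* $D$ if $\mathcal P(G)=D$. We write

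- $n_k$ for the number of points of $\mathcal P_0$ born at $k$;
- $m_k$ for the number of deaths at $k$ in $\mathcal P_0$ plus the number of births at $k$ in $\mathcal P_1$;
- $cc_{\max}$ for the largest number of bars alive at one time.

**Proposition 2.3.** A graph realizes $D$ if and only if it has the bars of $D$ and, for every $k$, exactly $n_k$ vertices and $m_k$ edges enter at time $k$.

Indeed, given the bars, the $n_k$ determine the diagonal points, and the $m_k$ then determine $\mathcal P_1$. These counts also fix the number of edges leaving $G_k$, which is $\sum_{i\le k}(in_i-2m_i)$.

**Definition 2.4.** Two diagrams have *bottleneck distance* $d_B\le\delta$ if, in each dimension, there is a partial matching with two properties. Matched points differ by at most $\delta$ in each coordinate, where $\infty$ matches only $\infty$. Unmatched points have $d-b\le2\delta$. Diagonal points do not affect $d_B$.

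## 3 Tractable Generation

We first treat targets in which one of the two kinds of topological event is absent. Proofs are in Appendix B.

### 3.1 Producing Graphs with No Finite Bar and One Component

A realizable target with $cc_{\max}=1$ has the single bar $(k_0,\infty)$, where $k_0$ is the smallest birth in $\mathcal P_0$. Let $J_{ik}$ stand for the number of edges between degrees $i\le k$. The diagram prescribes the row and column sums of this triangular array.

**Theorem 3.1.** Let $D$ have the single bar $(k_0,\infty)$, with $k_0$ the smallest birth in $\mathcal P_0$. Then $D$ is realizable if and only if there are integers $J_{ik}\ge0$, for $i\le k$, such that

1. $\sum_{i\le k}J_{ik}=m_k$ and $\sum_{l\ge k}J_{kl}=kn_k-m_k$ for all $k$;
2. $J_{ik}\le n_in_k$ for $i<k$, and $J_{kk}\le\binom{n_k}2$;
3. $J_{kk}\le m_k-1$ whenever $k>k_0$ and $n_k>0$.

This is decided by one maximum flow computation, and a realization can be built in polynomial time.

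### 3.2 Producing Forests

On acyclic targets, the samplers of [11] are proved to succeed for general and vertex-based filtrations, but not for degree. We settle the degree case directly.

Let $c$ be the multiplicity of $(1,\infty)$, let $\mu_k$ be that of $(k,k)$, and let $f_k$ count the bars dying at $k$. Let $K$ be the largest finite death, or $0$ if there is none. Put
$$s_k=c+\sum_{(b,d)\in\mathcal P_0,\ d\le k}(b-2).$$

**Theorem 3.2.** A target with $\mathcal P_1=\emptyset$ is realizable if and only if

1. every point born at $0$ is infinite, and every infinite point is born at $0$ or $1$;
2. $f_k\le(k-1)\mu_k$ for all $k\ge1$;
3. $s_k>0$ for $0\le k<K$, and $s_K=0$.

A realization can then be built in polynomial time.

**Example 3.3.** The multiset $\{(1,\infty),(1,3),(1,3),(2,2),(3,3)\}$ is the diagram of a tree. Replacing one $(1,3)$ by $(1,2)$ keeps the degree sequence but gives $s_2=0$. No graph realizes the new target.

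**Remark 3.4.** One realization suffices for a sound and complete generator in the sense of [11]. Draw a uniformly random $n$-vertex graph and output it if it realizes $D$. Otherwise output the constructed graph. Both classes above thus have strictly PD-compliant generators that run in polynomial time and never fail.

## 4 Exact Generation with One Finite Bar

Once a second component may coexist with the first, the picture changes completely.

**Theorem 4.1 (Universality).** From a Boolean circuit one can compute in polynomial time a target with exactly two bars whose realizations, up to isomorphism, are in bijection with the satisfying inputs. The bijection is computable in polynomial time in both directions. One may choose to have both bars infinite, or exactly one of them finite.

The idea is as follows. If a vertex is the only one of its degree, the diagram tells us how many of its neighbors have lower degree and how many have higher degree. We use these two numbers to impose two unrelated tests on a partition of such vertices. Each test alone is easy to pass. The second bar forces a single partition, the one into components, to pass both.

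### 4.1 The Encoding

**Equations.** We first convert the circuit into a system $\Sigma$ of equations $\sum_{j\in E_i}y_j=1$, for $1\le i\le\ell$, in variables $y_1,\dots,y_t\in\{0,1\}$ (Appendix C). Each $E_i$ is nonempty. The variable $y_j$ occurs $r_j\ge1$ times, and $r=\sum_jr_j\ge2$. The last variable occurs only in the equation $y_t=1$.

**Items.** For each occurrence $j\in E_i$ create two *items* $x_{ij}^+$ and $x_{ij}^-$. Let $X_j^\pm$ be the set of items of variable $j$ with the given sign. Put $X_j=X_j^+\cup X_j^-$ and $X=\bigcup_jX_j$. Items carry a label $p$ and a weight $w$.

- The labels are $p(x_{ij}^+)=2i-1$ and $p(x_{ij}^-)=2i$.
- For $j<t$, each item of $X_j^+$ has weight $r_j$. One item of $X_j^-$ has weight $r_j^2-r_j+1$, and the others have weight $1$.
- The item of $X_t^+$ has weight $1$, and the item of $X_t^-$ has weight $2$.

Write $W_{j1}=w(X_j^+)$ and $W_{j2}=w(X_j^-)$ for the total weights. Both equal $r_j^2$ when $j<t$.

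**Splits.** We use two kinds of ordered partition of $X$.

- An *equation split* $S=(S_1,S_2)$ has, for every $i$, exactly one item of label $2i-1$ in $S_1$ and exactly one item of label $2i$ in $S_2$.
- For $y\in\{0,1\}^t$ with $y_t=1$, the *variable split* $T(y)=(T_1,T_2)$ has $T_1\cap X_j=X_j^+$ if $y_j=1$, and $T_1\cap X_j=X_j^-$ otherwise.

Splits of both kinds exist, and all their parts have size $r$. The split $T(y)$ is an equation split exactly when $y$ solves $\Sigma$.

**Parameters.** Set
$$L=2r^2,\qquad R=Lr^2,\qquad P=\sum_{x\in X}p(x),\qquad F=2(r+1)P+rtR+1,\qquad k_j=F+jR.$$
For $x\in X_j$ let $q(x)=k_{j-1}+Lw(x)$, so that $k_{j-1}<q(x)\le k_j$. Let $Q=\sum_{x\in X}q(x)$. Take ordered vertex sets $A_1,A_2,B_1,B_2$ of sizes $2\ell,\ 2P,\ 2Q,\ 3Q$. Write $A=A_1\cup A_2$ and $B=B_1\cup B_2$. Note that $k_t<Q$, and that $A\cup X\cup B$ has $O(r^7)$ vertices.

**Graphs.** Given an equation split $S$ and a variable split $T$, build $G(S,T)$ on $A\cup X\cup B$ by applying these rules for $c=1,2$.

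1. Make $A_c$, $T_c$ and $B_c$ into three cliques.
2. Join each $x\in S_c$ to the first $p(x)$ vertices of $A_c$.
3. For each $j$, join each $x\in T_c\cap X_j$ to the first $k_{j-1}$ vertices of $B_c$. Divide the next $LW_{jc}$ vertices among these items, joining $x$ to $Lw(x)$ of them.
4. Delete the edge between vertices $k_{t-1}+1$ and $k_{t-1}+2$ of $B_c$.

The choices in rule 3 do not affect the isomorphism type. Rule 4 prevents $B_c$ from starting a bar of its own.

**The target.** Let $a_c$ be the least degree in $A_c$. By Lemma C.2, the numbers $a_c$, $n_k$ and $m_k$ of $G(S,T)$ do not depend on $S$ or $T$, and its bars are $(a_1,\infty)$ and $(a_2,d)$ for some $d$. Compute the diagram of any one $G(S,T)$. If $d<\infty$, replace $(a_2,d)$ by $(a_2,\infty)$ and add $(d,\infty)$ to $\mathcal P_1$. This leaves all $n_k$ and $m_k$ unchanged. Call the result $D_\Sigma$.

Appendix C shows that the realizations of $D_\Sigma$ are exactly the graphs $G(T(y),T(y))$ for solutions $y$. Adding a vertex adjacent to all others then makes the second bar finite.

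### 4.2 Consequences for Generation

**Corollary 4.2.** The following hold already for targets and graphs with one infinite bar and one finite bar.

1. Realizability is NP-complete.
2. Counting realizations up to isomorphism is #P-hard.
3. Given $G$, it is coNP-hard to decide whether every graph with diagram $\mathcal P(G)$ is isomorphic to $G$.

By (1), unless P = NP there is no algorithm with running time $n^{f(cc_{\max})}$, for any function $f$. Part (3) bears on building benchmarks of PD-equivalent graphs: having one member of a class does not make a second easy to find.

## 5 Fundamental Limitations to Approximate Generation

The encoding above relies on exact counts, so one might hope that a small tolerance removes the hardness. A different construction shows that even a very large tolerance does not.

**Theorem 5.1.** Fix $\varepsilon>0$. Given a target $D$ with $|\mathcal P_0|=n$, it is NP-hard to distinguish between these cases:

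1. $D$ is realizable;
2. every graph $H$, of any order, has $d_B(\mathcal P(H),D)>n^{1-\varepsilon}$.

The proof, in Appendix D, uses an extremal property of cliques. A component born at time $b$ must touch about $b^2/2$ edges, and it touches that few only if it has about $b$ vertices. The number of cycles is preserved at any finite bottleneck distance, and it leaves almost no edges to spare. Birth times therefore determine component sizes, and the later merges must solve a packing problem.

**Corollary 5.2.** Suppose a randomized polynomial-time generator, on every realizable target, achieves bottleneck error at most $n^{1-\varepsilon}$ with probability at least $1/\mathrm{poly}(n)$. Then NP = RP. The same holds for every Wasserstein distance, since these dominate $d_B$.

**Remark 5.3.** Error $n$ is trivial. Given a realizable target with $c$ infinite bars, output $c-1$ isolated vertices and a connected graph on $n-c+1$ vertices with $|\mathcal P_1|$ independent cycles. Such a graph exists because these component sizes allow the most edges. The infinite points can then be matched, and all finite coordinates lie in $[0,n-1]$.

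## 6 Conclusion

Degree persistence can be inverted efficiently when the sublevel graphs are connected or acyclic. One finite bar, in the presence of cycles, already expresses every NP search problem. For unrestricted targets, no efficient method improves on the trivial bottleneck error by a polynomial factor, unless NP = RP. Worst-case guarantees for PD-conditioned generators, exact or soft, must therefore come from assumptions on the targets.

# Appendix

## A Limitations and Future Directions

Our lower bounds are worst-case statements about large dense graphs. They are consistent with the benchmark results of [11], and we report no experiments. The generators of Section 3 make no claim of uniformity.

**Few bars with tolerance.** Theorem 4.1 uses the diagonal points, while Theorem 5.1 uses many bars. We do not know the complexity of approximate generation with a bounded number of bars.

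**Infinite points.** Theorem 5.1 uses the standard convention that infinite points must be matched to each other. Losses that truncate them and allow them to be discarded need a separate analysis.

## B Proofs in Section 3

**Proof of Theorem 3.1.** In a realization, the edge counts $J_{ik}$ satisfy (1) and (2). For $k>k_0$ with $n_k>0$, connectivity of $G_k$ requires an edge from degree $k$ to a lower degree, which gives (3). The conditions prescribe row sums, column sums and entrywise capacities, so they form an integer flow problem.

Conversely, let $J$ be given. Take a set $V_k=\{1,\dots,n_k\}$ for each $k$, and list its vertices cyclically $k$ times. By (1), we can cut this list into consecutive runs. The first run has length $2J_{kk}$. Next come the *downward* runs, of lengths $J_{ik}$ for $i<k$, and last come the runs of lengths $J_{kl}$ for $l>k$.

A run prescribes how many neighbors each vertex has in the corresponding class. These numbers differ by at most one within $V_k$. They can be realized separately for each pair $i\le k$. By (2), start with any simple graph having the right number of edges inside the class or between the two classes. While two vertices of one class differ in degree by at least two, move an edge from the larger to the smaller. Finally, relabel the vertices to match the runs. In the union of these graphs, every vertex of $V_k$ has degree $k$, and $m_k$ edges enter at time $k$.

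It remains to choose the graph inside each nonempty $V_k$. Write $N=n_k$ and $e=J_{kk}$. The diagonal points of $D$ give $m_{k_0}\ge n_{k_0}-1$, and $m_k\ge n_k$ for $k>k_0$.

*Case $e\ge N-1$.* This case includes $k=k_0$. We make the graph on $V_k$ connected by the classical switching argument [10]. If $N\ge2$, it has no isolated vertex. If it is disconnected, it has an edge $uv$ on a cycle and an edge $u'v'$ in another component. Replacing these by $uu'$ and $vv'$ keeps the degrees and merges two components. For $k>k_0$, condition (3) supplies an edge to a lower class.

*Case $e<N-1$.* Here $k>k_0$, so the $N-e$ positions after the first run are downward.

- If $2e\le N$, these positions hold the vertices $2e+1,\dots,N$ and $1,\dots,e$. Use the matching $\{u,e+u\}$ for $1\le u\le e$.
- If $2e>N$, they hold the vertices $2e-N+1,\dots,e$. Match these to $e+1,\dots,N$, and subdivide one matching edge with the vertices $1,\dots,2e-N$.

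Both choices have the prescribed degrees, and every component has an edge to a lower class.

By induction, every nonempty sublevel graph is connected. Proposition 2.3 completes the proof. ∎

**Proof of Theorem 3.2.** *Necessity.* Let a forest $G$ realize the target. Condition (1) holds because a tree is either an isolated vertex or has a leaf. Discard the isolated vertices, so that $G$ has $c$ trees.

For (2), consider the components of $G_k$ that meet $G_{k-1}$, and suppose they contain $\mu$ vertices of degree $k$. Each of these vertices gives a point $(k,k)$, so $\mu\le\mu_k$. Exactly $\mu+f_k$ edges enter these components at time $k$, and each touches one of the $\mu$ vertices. Hence $\mu+f_k\le k\mu$.

For (3), let $C$ be a component of $G_k$ with least degree $b$ and with $\partial C$ outgoing edges. Since $C$ is a tree, its dead points contribute
$$\sum_{v\in C}(\deg v-2)-(b-2)=\partial C-b$$
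to $s_k$. If $b\ge2$, the left side is a sum of nonnegative terms. If $b=1$, the contribution is $-1$ when $C$ is a whole tree of $G$, and is nonnegative otherwise. For $k<K$ some tree is incomplete, so $s_k>0$. At time $K$ all trees are complete, so $s_K=0$.

*Sufficiency.* For each point $(b,d)$ create a vertex with $b$ free half-edges. The *main part* initially consists of the $c$ vertices of type $(1,\infty)$, and it has $s_0$ free half-edges.

At stage $k=1,\dots,K$, form $\mu_k$ stars centered at the vertices of type $(k,k)$. Their leaves are the $f_k$ vertices whose bars die at $k$, at most $k-1$ per star, as (2) permits. Absorb the stars one at a time by joining the center to a free half-edge of the main part. A star changes the number of free half-edges of the main part by
$$(k-2)+\sum_{\text{leaves}}(b-2)\ \ge\ -1 .$$
Absorb the stars with nonnegative change first. The count then rises from $s_{k-1}>0$ and falls in unit steps to $s_k\ge0$. It is therefore positive before each absorption.

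Since $s_K=0$, every vertex ends with its prescribed degree. Each edge made at stage $k$ enters at time $k$. The vertex of a finite bar $(b,d)$ stays isolated until time $d$, when it joins the tree of one of the $c$ initial vertices. So the forest realizes the target. ∎

## C Proofs in Section 4

We first establish two properties of the encoding, and then show that it has no unintended realizations.

**Lemma C.1.** Let $(Y_1,Y_2)$ partition $X_j$, with $w(Y_c)=W_{jc}$ for $c=1,2$. Then $\{Y_1,Y_2\}=\{X_j^+,X_j^-\}$. If $j=t$, then $Y_1=X_t^+$.

*Proof.* The case $j=t$ is immediate. For $j<t$, take the part that avoids the designated item of weight $r_j^2-r_j+1$. Its weight is $r_j^2$, so the number of its items from $X_j^-$ is divisible by $r_j$. That number is less than $r_j$, hence zero. The part is therefore $X_j^+$. ∎

**Lemma C.2.** The graphs $G(S,T)$ have the following properties.

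1. Degrees strictly increase from each set to the next in the list $A_1,A_2,X_1,\dots,X_t,B_1,B_2$. Distinct items have distinct degrees.
2. Let $\rho(x)$ count the items of smaller degree in the same part of $T$ as $x$. Then $\rho$, all vertex degrees and all $m_k$ are independent of $S$ and $T$.
3. The bars are $(a_1,\infty)$ and $(a_2,d)$ for some $d$, and $d=\infty$ if $S=T$.

*Proof.* (1) For $Z\in\{A_1,A_2,B_1,B_2\}$, the degrees in $Z$ lie between $|Z|-1$ and $|Z|-1+r$. An item has degree $r-1+p(x)+q(x)$. The inequalities $2\ell+r<2P<q(x)\le Q$ give the order $A_1,A_2,X,B_1,B_2$.

Next, $q(x)\equiv F\pmod L$ and $1\le p(x)\le L$. So the degree of an item determines both $p$ and $q$, and a larger $q$ gives a larger degree. Since $q$ determines $j$, and $p$ determines $i$ and the sign, (1) follows.

(2) For $x\in X_j^\pm$, the number $\rho(x)$ is $\sum_{j'<j}r_{j'}$ plus the number of items of smaller degree in $X_j^\pm$. The number of items of each label in $S_c$ is fixed, and this fixes the degrees in $A$. The numbers $|T_c\cap X_j|=r_j$ and $W_{jc}$ fix the degrees in $B$. The graphs on $A$ and on $B$ are fixed, each edge between $X$ and $B$ enters with its end in $B$, and $p(x)+\rho(x)$ edges enter with the item $x$. Hence all $m_k$ are fixed.

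(3) Every item has a neighbor in $A$. The ends of the deleted edge have the least degree in $B_c$, and each is adjacent to an item. All other vertices of $B_c$ are adjacent to these ends. Thus every component of every sublevel graph meets $A$. Since $A$ induces two disjoint cliques, the only bars are born at $a_1$ and $a_2$. If $S=T$, there is no edge between $A_1\cup T_1\cup B_1$ and $A_2\cup T_2\cup B_2$. ∎

By Proposition 2.3, $G(T(y),T(y))$ realizes $D_\Sigma$ for each solution $y$. We now prove the converse.

**Proposition C.3.** Every realization $H$ of $D_\Sigma$ is isomorphic to $G(T(y),T(y))$ for a solution $y$ of $\Sigma$.

*Proof.* Fix any $G^0=G(S^0,T^0)$, and identify its vertices with those of $H$ by a bijection that preserves degrees. For each sublevel set, $H$ and $G^0$ have equally many edges inside it and equally many edges leaving it. Put $Q_c=\sum_{x\in T_c^0}q(x)$. Then at most $P$ edges leave $A_1$, exactly $P$ leave $A$, exactly $Q$ leave $A\cup X$, and exactly $Q_2$ leave $A\cup X\cup B_1$.

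**Step 1: the large sets.** Each $Z\in\{A_2,B_1,B_2\}$ induces a connected subgraph of $H$. Otherwise, at least $|Z|-1$ pairs in $Z$ are nonadjacent. All degrees in $Z$ are at least $|Z|-1$, so at least $2|Z|-2$ edges leave $Z$. But the counts above allow at most $2P$ edges to leave $A_2$, and at most $2Q$ to leave $B_c$. These bounds are at most $|Z|$, a contradiction.

The graph $H$ has two components $H_1,H_2$, with least degrees $a_1,a_2$. Hence $A_1\subseteq H_1$, and $A_2\subseteq H_2$ by connectivity. The number of edges inside $A$ now forces $A_1$ and $A_2$ to be cliques. So each vertex of $A$ has as many neighbors outside $A$ as it has in $G^0$.

An item has degree greater than $r+F$. It has at most $P$ neighbors in $A$ and fewer than $2r$ in $X$. Since $r\le P$, it has at least $F-2P>0$ neighbors in $B$. Some edge leaves each $A_c$, so both components of $H$ meet $B$. Therefore $B_1$ and $B_2$ lie in different components. Exactly $Q_c$ edges then leave $B_c$, and the degree sum shows that exactly one pair in $B_c$ is nonadjacent.

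**Step 2: the items form two cliques.** Let $T_c$ be the set of items in the component of $B_c$. By the choice of $F$,
$$|T_c|(F-2P)\le Q_c\le r(F+tR)<(r+1)(F-2P).$$
Hence $|T_1|=|T_2|=r$.

Exactly $P+2\binom r2$ edges enter with the items. At most $P$ of them join $A$ to $X$, and at most $2\binom r2$ lie inside $X$. Both bounds must be attained. Thus $T_1$ and $T_2$ are cliques, and no edge joins $A$ to $B$.

Let $\rho'(x)$ count the items of smaller degree in the clique $T_c$ containing $x$. Since $x$ is the only vertex of its degree, it has $p(x)+\rho(x)$ neighbors of smaller degree. So it has $p(x)+\rho(x)-\rho'(x)$ neighbors in $A$, and its number of neighbors in $B$ is
$$q'(x)=q(x)-\rho(x)+\rho'(x)<q(x)+r.$$

**Step 3: the upper test.** For $Y\subseteq X$ and $0\le j\le t$, put $\Lambda_j(Y)=\sum_{x\in Y}\min(q(x),k_j)$.

Let $j<t$. In $G^0$, each of the first $k_j$ vertices of $B_c$ is adjacent to all the rest of $B_c$, and together they receive $\Lambda_j(T_c^0)$ edges from items. Their degrees in $H$ are the same. So the number $e_{jc}$ of edges they receive from items in $H$ satisfies
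$$\Lambda_j(T_c^0)\le e_{jc}\le\sum_{x\in T_c}\min(q'(x),k_j).\tag{C.1}$$
This gives $\Lambda_j(T_c^0)<\Lambda_j(T_c)+r^2$. The same bound holds for $j=t$, because $\Lambda_t(T_c^0)=Q_c=\sum_{x\in T_c}q'(x)$.

Both $\Lambda_j(T_c^0)$ and $\Lambda_j(T_c)$ are congruent to $rF$ modulo $L$, and $L>r^2$. Hence $\Lambda_j(T_c^0)\le\Lambda_j(T_c)$. Summed over $c$, both sides equal $\Lambda_j(X)$. So $\Lambda_j(T_c)=\Lambda_j(T_c^0)$ for all $j$ and $c$.

Now use the identity
$$\Lambda_j(Y)-\Lambda_{j-1}(Y)=L\,w(Y\cap X_j)+R\sum_{j'>j}|Y\cap X_{j'}|$$
for $j=t,t-1,\dots,1$. Suppose $|T_c\cap X_{j'}|=r_{j'}$ for all $j'>j$ and both $c$. Comparing $Y=T_c$ with $Y=T_c^0$ gives $w(T_c\cap X_j)=W_{jc}$. Lemma C.1 then applies, and in particular $|T_c\cap X_j|=r_j$. By induction, $T=(T_1,T_2)$ is a variable split $T(y)$. Lemma C.2(2) now gives $\rho'=\rho$ and $q'=q$.

It follows that (C.1) holds with equality throughout. Equality on the left, for $j=t-1$, places the nonadjacent pair of $B_c$ beyond position $k_{t-1}$. Equality on the right shows that each $x\in T_c\cap X_j$ is adjacent to the first $k_{j-1}$ vertices of $B_c$. For $j<t$, it also shows that the other $Lw(x)$ neighbors of $x$ in $B_c$ have positions in $(k_{j-1},k_j]$. By their degrees, the first $LW_{jc}$ vertices of this range have exactly one neighbor in $X_j$, and the others have none.

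Beyond position $k_{t-1}$, the only possible neighbor outside $B_c$ is the single item $x\in T_c\cap X_t$. The $LW_{tc}-2$ vertices of degree $|B_c|$ in this range must therefore be adjacent to $x$ and to all the rest of $B_c$. The nonadjacent pair consists of two vertices of degree $|B_c|-1$, and both must be adjacent to $x$. After permuting the vertices of degree $|B_c|-1$ in this range, the edges at $B_c$ are those of rules 1, 3 and 4.

**Step 4: the lower test.** Let $S_c=X\cap H_c$. Each $x\in S_c$ has $p(x)$ neighbors in $A_c$, since $\rho'=\rho$. For $1\le u\le2\ell$, count the edges from the first $u$ vertices of $A_c$ to the items. This gives
$$\sum_{x\in S_c^0}\min(p(x),u)\le\sum_{x\in S_c}\min(p(x),u).$$
Summing over $c$ again forces equality. Taking $u=p(x)$ shows that $x$ is adjacent to the first $p(x)$ vertices, as in rule 2. Taking differences in $u$ shows that $S_c$ and $S_c^0$ have equally many items of each label. So $S$ is an equation split.

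Both $S$ and $T$ partition the items by component. The item of $X_t^+$ lies in $T_1$. It also lies in $S_1$, being the only item with its label. Hence $S=T=T(y)$, so $y$ solves $\Sigma$ and $H\cong G(T(y),T(y))$. ∎

**Proof of Theorem 4.1.** We use a standard conversion of the circuit into equations. Write it with NOR gates, with one variable for each input and each gate. For each input $u$, add $u+u'=1$ with a new variable $u'$. For a gate with inputs $u,v$ and output $g_{00}$, introduce $g_{01},g_{10},g_{11}$ and add
$$g_{00}+g_{01}+g_{10}+g_{11}=1,\qquad g_{00}+g_{01}+u=1,\qquad g_{00}+g_{10}+v=1.$$
These force $g_{ab}=1$ exactly when $(u,v)=(a,b)$. Require the output variable to equal $1$, and append a new variable $y_t$ with the equation $y_t=1$. Solutions of this system $\Sigma$ correspond bijectively to satisfying inputs.

By Proposition C.3, the map $y\mapsto G(T(y),T(y))$ reaches every isomorphism class of realizations of $D_\Sigma$. We can also recover $y$ from the unlabeled graph. The items are recognized by their degrees, and $y_j=1$ exactly when $X_j^+$ lies in the component of least degree $a_1$. This proves the version with two infinite bars.

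For the other version, let $n$ be the number of vertices. All degrees are at most $3Q-1+r\le n-2$. Form $D'_\Sigma$ by adding $1$ to every finite coordinate and letting the younger bar die at $n$. Then add $(n,n)$ to $\mathcal P_0$ and $n-2$ copies of $(n,\infty)$ to $\mathcal P_1$.

A realization of $D'_\Sigma$ has $n+1$ vertices, exactly one of which has degree $n$. It is therefore the cone over an $n$-vertex graph $H$ of maximum degree at most $n-2$. For $k\le n-2$, the sublevel graph of this cone at time $k+1$ is $H_k$. So the cone realizes $D'_\Sigma$ exactly when $H$ realizes $D_\Sigma$. Coning is thus a bijection between the isomorphism classes. ∎

**Proof of Corollary 4.2.** A realization has $n$ vertices and can be checked by union–find, so the problem is in NP. Parts (1) and (2) follow from the NP-completeness of circuit satisfiability and the #P-completeness of its counting version.

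For (3), given a circuit $\Gamma(u)$, form a circuit on $(z,u)$ that accepts the all-zero input and the inputs $(1,u)$ with $\Gamma(u)=1$. Let $G$ be the graph corresponding to the all-zero input. It is determined by its diagram exactly when $\Gamma$ is unsatisfiable. ∎

## D Proofs in Section 5

We reduce from 3-Partition. The input consists of positive integers $\theta$ and $\alpha_1,\dots,\alpha_{3c}$, with $\theta/4<\alpha_i<\theta/2$ and $\sum_i\alpha_i=c\theta$. The question is whether the $\alpha_i$ can be divided into $c$ groups of sum $\theta$. This is NP-complete even with the numbers in unary [8]. Put $s=c\theta$, and note that $\theta\ge3$, $\alpha_i\le\theta-2$ and $3c\le s$.

For an integer $\delta\ge1$, set
$$h=16s\delta,\qquad M=20s^3h,\qquad b_i=\alpha_iM+h-1,\qquad\Delta=\theta M+1.$$
Writing multiplicities as exponents, define the target $D$ by
$$\mathcal P_0=\big\{(h,\infty)^c,\ (\Delta,\Delta)^{ch}\big\}\ \uplus\ \biguplus_i\big\{(b_i,\Delta),\ (b_i,b_i)^{\alpha_iM-1}\big\},$$
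$$\mathcal P_1=\big\{(\Delta,\infty)^{hsM-3c}\big\}\ \uplus\ \biguplus_i\Big\{(b_i,\infty)^{\binom{\alpha_iM-1}2}\Big\}.$$
Then $n=sM+c(h+1)$, so $\delta\le n\le2sM=640s^5\delta$.

**Lemma D.1.** If the instance is solvable, then $D$ is realizable.

*Proof.* Take a clique of order $\alpha_iM$ for each $i$. For each group, add one seed vertex and $h$ pairwise nonadjacent hubs. Join each hub to its seed and to all vertices of the cliques in its group. Seeds, clique vertices and hubs have degrees $h<b_i<\Delta$ respectively. Each seed and each clique is a separate component until time $\Delta$. At that time $ch\Delta=hsM+ch$ edges enter, causing $ch+3c$ deaths. The diagram is $D$. ∎

**Lemma D.2.** If some graph $H=(V,E)$ has $d_B(\mathcal P(H),D)\le\delta$, then the instance is solvable.

*Proof.* Fix matchings that witness the distance. Infinite points are matched bijectively. So $H$ has $c$ components and $|\mathcal P_1|$ independent cycles, and its minimum degree is at least $h-\delta$. With $\varphi(N)=\binom N2-N$, Euler's formula gives
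$$|E|-|V|=\sum_i\varphi(\alpha_iM)+hsM-c.\tag{D.1}$$
Put $\tau=(\theta-1)M$. The parameters satisfy
$$M\le b_i-\delta,\qquad b_i+\delta\le\tau<\Delta-\delta,\qquad\tau\ge2M.$$
In particular $\Delta-b_i>2\delta$, so each bar $(b_i,\Delta)$ is matched. Every other finite point of $\mathcal P_0(H)$ has length at most $2\delta$.

**Step 1: few vertices have degree above $\tau$.** Call these vertices *high*, and let $g$ be their number. The minimum degree is at least $4$, so (D.1) gives $|E|\le2(|E|-|V|)\le2s^2M^2$. Hence at most $4s^2M$ vertices have degree at least $M$.

A point with a finite death after $\tau$ is either matched to some $(b_i,\Delta)$ or has length at most $2\delta$. In both cases it is born at time $M$ or later. So at most $4s^2M\le hsM$ deaths occur after $\tau$. Cycles born after $\tau$ are matched to copies of $(\Delta,\infty)$, so there are at most $hsM$ of them. Thus at most $2hsM$ edges touch a high vertex. There are at least $g\tau/2\ge gM$ such edges, and therefore
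$$g\le2sh.$$

**Step 2: birth times determine sizes.** The bar matched to $(b_i,\Delta)$ is alive at time $\tau$. Let $C_i$ be its component in $H_\tau$. The $C_i$ are distinct, and all degrees in $C_i$ are at least $N_i-1$, where $N_i=\alpha_iM+h-\delta$. Let $U$ consist of the remaining vertices of $H_\tau$, and put
$$\xi=|U|+\sum_i\max(0,|C_i|-N_i).$$

For a vertex set $Y$, let $\sigma(Y)$ be the number of edges of $H$ touching $Y$, minus $|Y|$. No edge touches two of the sets $U,C_1,\dots,C_{3c}$, so
$$\sigma(U)+\sum_i\sigma(C_i)\le|E|-|V|+g.\tag{D.2}$$
The minimum degree gives $\sigma(U)\ge|U|\big(\tfrac{h-\delta}2-1\big)\ge|U|h/4$.

Now let $z=|C_i|$. Neighbors of $C_i$ outside it are high, so $z\ge N_i-g$.

- If $z\le N_i$, at least $z(N_i-1)-\binom z2=\binom{N_i}2-\binom{N_i-z}2$ edges touch $C_i$. Hence $\sigma(C_i)\ge\varphi(N_i)-g^2/2$.
- If $z>N_i$, at least $z(N_i-1)/2$ edges touch $C_i$. Hence $\sigma(C_i)\ge z(N_i-3)/2\ge\varphi(N_i)+(z-N_i)h/4$.

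Also $\varphi(N_i)\ge\varphi(\alpha_iM)+(h-\delta)\alpha_iM$. Substituting these bounds and (D.1) into (D.2) gives
$$\frac{\xi h}4\le\delta sM+\frac{3cg^2}2+g\le\delta sM+3s^3h^2.$$
Thus $\xi\le M/4+12s^3h=17s^3h$.

**Step 3: the components solve the instance.** Let $Z$ be a component of $H$, and let $I=\{i:C_i\subseteq Z\}$. We have $3ch+g+\delta\le4sh\le s^3h$. Therefore
$$|Z|\le\sum_{i\in I}N_i+\xi+g<M\Big(1+\sum_{i\in I}\alpha_i\Big)-\delta.\tag{D.3}$$

The minimum degree forces a cycle in $Z$, and every cycle of $H$ is born at time $M$ or later. So $Z$ has a vertex of degree at least $M$. By (D.3), $I\ne\emptyset$.

For $i\in I$, the bar of $C_i$ is killed by an edge of $Z$ that enters at time $\Delta-\delta$ or later. So $Z$ has a vertex of degree at least $\Delta-\delta$, and $|Z|>\theta M-\delta$. Now (D.3) gives $\sum_{i\in I}\alpha_i\ge\theta$.

The $c$ sets $I$ partition the indices, and the total is $c\theta$. Every sum therefore equals $\theta$. ∎

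**Proof of Theorem 5.1.** Take $\delta=(640s^5)^{\lceil1/\varepsilon\rceil}$. For fixed $\varepsilon$, the target $D$ can be written down in time polynomial in $s$. Since $\delta\le n\le640s^5\delta$, we have
$$n^{1-\varepsilon}\le\frac{640s^5\delta}{\delta^{\varepsilon}}\le\delta.$$
By Lemma D.1, solvable instances give case (1). By Lemma D.2, unsolvable instances give case (2). ∎

**Proof of Corollary 5.2.** Run the generator on the above target polynomially many times, stopping each run at its time bound. Accept if some output is within bottleneck distance $\delta$, which can be tested by bipartite matching. Solvable instances are accepted with probability at least $1/2$, and unsolvable instances are never accepted. This puts 3-Partition in RP. ∎
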